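# The Limits of Adaptive Respondent-Driven Sampling with Two Hidden Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive respondent-driven sampling (RDS) uses incoming data to steer recruitment. Weltz et al. (2025) bound its regret when a branching model for the observed data is correct, and they search over rules that read a participant's own covariates. We ask how much any strategy can gain when recruitment follows latent structure. We study a recruitment tree with two symmetric hidden communities and homophily $\lambda$, in which the researcher controls only the number of recruits per participant, up to $m$. Let $\eta$ be the posterior mean of a participant's label given their own data, let $\delta=\|\eta\|_2$, and define $r$ by $m\lambda^r=1$. For $m\lambda\ne1$, and with no limit on study duration, we find the largest attainable shift in sample composition, up to constants that depend only on $m$ and $\lambda$. It is $\|\eta\|_{\max(r,1)}$ when $m\lambda^4<1$, and $\|\eta\|_r+\delta^{2/(r-2)}$ when $m\lambda^4>1$. At the threshold it is $\|\eta\|_4+\delta\sqrt{\log(e/\delta)}$. Rules that read only a participant's own data, updated between epochs of a geometrically growing study, attain only order $\|\eta\|_1$. When $m\lambda>1$, they can therefore miss all but an arbitrarily small fraction of the attainable gain.

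---

Public health programs often need to find people who appear on no sampling frame. Respondent-driven sampling (RDS) reaches them by giving each participant coupons to pass to their contacts (Heckathorn, 1997). Contacts resemble one another, so the choice of who receives coupons changes who is sampled. McFall et al. (2021) used this to search for undiagnosed HIV infections, giving extra coupons to participants with promising characteristics.

Weltz et al. (2025) made the allocation fully adaptive through reinforcement learning (RL-RDS). Their framework admits strategies that depend on the whole history. However, their worked model is Markov in the observed covariates, and the policies they search depend only on the covariates of the current participant. Their regret bound assumes that the branching model is correct, and they leave open what happens when it is only an approximation.

Later work on planning also takes the relevant state to be observed. Choo et al. (2025) show that a Gittins index policy is optimal for discounted testing on a forest when the revealed labels form a Markov random field. Pan et al. (2026) allocate vouchers under independent arrivals, and Kong et al. (2026) let recruits depend on the observed covariates of their recruiter. If recruitment follows communities that the questionnaire measures only with noise, the observed data are no longer Markov on the tree. Ancestors and cousins then carry information about whom a participant will recruit.

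We measure the value of this information in the two-community model of RDS (Goel and Salganik, 2009), which is also the broadcast model on a tree (Evans et al., 2000). The familiar threshold in this model is $m\lambda^2=1$, where $m$ is the number of recruits per participant and $\lambda$ is the homophily. It governs the design effect of RDS (Rohe, 2019) and the recovery of the root from noisy descendants (Kesten and Stigum, 1966; Janson and Mossel, 2004). Those results concern trees chosen without looking at the data. We find that the gain from choosing the tree adaptively changes character at two other points, $m\lambda=1$ and $m\lambda^4=1$.

In this model, with $m\lambda\neq1$, we make three contributions: (1) we bound the gain of every adaptive strategy, for every budget and every distribution of the observed data; (2) we construct strategies that match the bound up to a constant, for at least one of the two communities, when the model is known and there is no deadline; and (3) we find the corresponding orders for strategies that read only a participant's own data or only their ancestral line. The constructions build on two old ideas, sampling intensively around a positive finding (Thompson, 1990) and family selection in animal breeding (Lush, 1947). The new points are the scales at which to use them and the proof that no strategy does better.

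Section 1 gives the model. Section 2 states the bounds for unrestricted strategies. Section 3 treats restricted policy classes and gives two examples. Proofs of the theorems are in the Supplemental Materials.

## 1 Setup and Notation

Let $\mathbb T$ be the rooted tree in which each vertex has $m\ge2$ ordered children. The root $o$ is the seed, and the children of $v$ are the contacts whom $v$ could recruit. We write $d(u,v)$ for graph distance, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

**Assumption 1** (Hidden communities). Each vertex has an unobserved label $\sigma_v\in\{-1,1\}$. The label of the seed is uniform. Independently across edges, a child has its parent's label with probability $(1+\lambda)/2$, where $0<\lambda<1$ and $m\lambda\ne1$.

**Assumption 2** (Noisy records). Each vertex has a record $D_v=(X_v,Y_v)$, consisting of covariates and an outcome $Y_v\in[0,1]$. Given the labels, the records are independent, and $D_v$ has law $P_+$ or $P_-$ according to $\sigma_v$. These laws are distinct and otherwise arbitrary.

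**Assumption 3** (Recruitment). The seed is recruited first. At each later step, the researcher either stops or recruits an unrecruited child of a participant. Records are revealed on recruitment. Each decision may depend on the records revealed so far and on an independent randomizer $U$.

A *strategy* $\pi$ is any procedure satisfying Assumption 3. This class is deliberately generous, since the researcher may know the model, choose the order of arrivals, and return to old participants. It also covers waiting times and unreturned coupons that are independent of the labels and records, because these can be included in $U$.

A strategy is *bounded* if its sample $S$ satisfies $|S|\le n$ for a deterministic budget $n$. Its *enrichment* is
$$
g(\pi)=\frac{\mathbb E\sum_{v\in S}\sigma_v}{\mathbb E|S|}.
$$
Let $y_\pm$ be the mean outcome under $P_\pm$. A vertex is recruited before its record is seen, so
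$$
\mathbb E\sum_{v\in S}Y_v=\mathbb E|S|\left\{\frac{y_++y_-}{2}+\frac{y_+-y_-}{2}\,g(\pi)\right\}.
$$
A design that ignores the records has $g(\pi)=0$. For a study that spends its budget, enrichment is therefore proportional to the gain in cumulative outcome, which is the objective of Weltz et al. (2025).

An *epoch strategy* is one that can be run with ordinary coupons. On arrival, participant $v$ receives $A_v\in\{0,\dots,m\}$ coupons, chosen from $U$, $D_v$ and the data of earlier epochs. The first $A_v$ children of $v$ join the next epoch, and each epoch finishes arriving before the next begins. We write $\kappa_j$ for the size of epoch $j$ and $\bar\sigma_j$ for its mean label, with $\bar\sigma_j=0$ if the epoch is empty.

Put $\nu=(P_++P_-)/2$ and define the *score* $\eta$ by $dP_\pm=(1\pm\eta)\,d\nu$. Then $|\eta|\le1$, $\int\eta\,d\nu=0$, and
$$
\eta_v:=\eta(D_v)=\mathbb E(\sigma_v\mid D_v).
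$$
Norms of $\eta$ and of its positive and negative parts $\eta_\pm$ are taken under $\nu$. Finally, set
$$
\delta=\|\eta\|_2,\qquad r=\frac{\log m}{\log(1/\lambda)},\qquad q=\max(r,1),
$$
and
$$
\phi(\delta)=\begin{cases}0,& m\lambda^4<1,\\ \delta\sqrt{\log(e/\delta)},& m\lambda^4=1,\\ \delta^{2/(r-2)},& m\lambda^4>1.\end{cases}
$$
The three cases correspond to $r<4$, $r=4$ and $r>4$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $m$ and $\lambda$.

## 2 Optimal Enrichment for RDS

### 2.1 Enrichment Bounds

Our main result limits what any allocation method can achieve.

**Theorem 2.1.** *Under Assumptions 1–3, every bounded strategy satisfies*
$$
|g(\pi)|\le C\{\|\eta\|_q+\phi(\delta)\}.
$$

**Theorem 2.2.** *Under Assumptions 1–3, the following hold.*

*(a) There is an epoch strategy that never stops, under which the mean label of the first $n$ participants converges almost surely to a constant*
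$$
\ell\ge c\{\|\eta_+\|_q+\phi(\delta)\}.
$$
*In particular, its enrichment when stopped at $n$ participants tends to $\ell$.*

*(b) There are an epoch strategy and a number $b>1$, which may depend on $P_\pm$, such that almost surely $\kappa_j/b^j$ has a finite positive limit and $\bar\sigma_j$ converges to a constant that is at least $\ell/2$.*

Part (b) shows that the gain is compatible with the supercritical growth in Assumption 5 of Weltz et al. (2025). Exchanging the two labels replaces $\eta_+$ by $\eta_-$, which gives the following.

**Corollary 2.3.** *Under Assumptions 1–3, uniformly over $P_+$ and $P_-$,*
$$
\sup_{\pi\ \mathrm{bounded}}|g(\pi)|\asymp\|\eta\|_q+\phi(\delta).
$$
*The same holds for $\sup_\pi g(\pi)$ when $\|\eta_-\|_q\le K\|\eta_+\|_q$, with constants that also depend on $K$.*

Theorem 2.1 also limits long-run averages over complete epochs. Suppose that an epoch strategy never stops and that $\liminf_j\bar\sigma_j\ge\ell$ almost surely. Stop it after the first epoch that brings the sample to at least $n$. Then $n\le|S|\le(m+1)n$, and bounded convergence gives $\liminf_n g\ge\ell$. Hence $\ell$ obeys the bound of Theorem 2.1.

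### 2.2 Two Allocation Strategies

Both strategies maintain a *spine* $o_0=o,o_1,o_2,\dots$, the line of first children. A spine member who receives a second coupon starts a finite *side tree* at their second child.

**Expansion.** Suppose that $r>1$, and put $a=\|\eta_+\|_r/2$. A spine member with score $x<a$ has no side tree. If $x\ge a$, let $k\ge1$ satisfy
$$
\lambda^kx<a\le\lambda^{k-1}x.
$$
The side tree is then the complete $m$-ary tree with $k$ levels. When $r<1$, the side tree is a single recruit if $x>0$ and is empty otherwise.

**Family selection.** Suppose that $r\ge4$, and let $k$ be the least positive integer with $\delta^2(m\lambda^2)^k\ge1$. Every spine member starts a complete $m$-ary side tree with $k+1$ levels. Let $\mathcal L$ be its set of $m^k$ leaves. For $w\in\mathcal L$, define the distant cousins of $w$ and the index of $w$ by
$$
\mathcal C_w=\{v\in\mathcal L:d(v,w)\ge k\},\qquad I_w=\mathbb E(\sigma_w\mid D_v,\ v\in\mathcal C_w).
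$$
Each $w\in\mathcal L$ receives one coupon. The recruit of $w$ receives one coupon if $I_w>0$ and none otherwise. The side tree receives no further coupons.

The exponents have an informal explanation. Expanding a participant with posterior mean $x$ for $k$ epochs gives $m^k$ people with posterior mean $\lambda^kx$. The sum of the $r$th powers of these means is conserved, which accounts for $\|\eta\|_r$.

A leaf also has about $m^j$ cousins at distance $2j$. Each adds about $\delta^2\lambda^{4j}$ to the variance of its posterior mean, so distant cousins dominate when $m\lambda^4>1$. Their contribution saturates once they reveal the label of the common ancestor, which happens at $j\approx k$. The resulting gain is $\lambda^k\asymp\delta^{2/(r-2)}$.

## 3 Restricted Policy Classes

### 3.1 Covariate and Lineage Strategies

A *covariate strategy* is an epoch strategy of the following form. Before each epoch, the researcher uses the earlier data, in any way, to choose a randomized rule from records to $\{0,\dots,m\}$. The rule is applied independently to each member of that epoch.

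This class contains every fixed rule based on a participant's covariates. It also contains Thompson sampling over such rules, with any working model and any clipping level, provided that the sampling distribution is updated once per epoch.

**Theorem 3.1.** *Under Assumptions 1–3, every covariate strategy satisfies*
$$
\limsup_{j\to\infty}|\bar\sigma_j|\le\frac{m\lambda}{2(1-\lambda)}\|\eta\|_1
$$
*almost surely on the event*
$$
E=\{\kappa_j/\log j\to\infty,\ \liminf_j\kappa_{j+1}/\kappa_j\ge1\}.
$$
*For the rule that gives two coupons when $\eta_v>0$ and one otherwise, almost surely $E$ holds and $\liminf_j\bar\sigma_j\ge\lambda\|\eta\|_1/4$.*

The event $E$ holds whenever $\kappa_j/b^j$ has a finite positive limit for some $b>1$. Some restriction on updating is necessary. If the rule could be replaced arbitrarily before each arrival, every epoch strategy would be a covariate strategy.

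A *lineage strategy* is an epoch strategy that runs for a fixed number of epochs and chooses $A_v$ from $U$, the position of $v$, and the records $\{D_u:u\preceq v\}$.

**Theorem 3.2.** *Under Assumptions 1–3, lineage strategies satisfy*
$$
c\|\eta_+\|_q\le\sup_\pi g(\pi)\le\sup_\pi|g(\pi)|\le C\|\eta\|_q.
$$

Thus, up to constants, a participant's own record suffices when $m\lambda<1$, and the ancestral line suffices for $\sup|g|$ when $m\lambda^4<1$. The examples below show that neither threshold can be raised.

### 3.2 Two Examples

In both examples the record is a binary outcome alone.

For a *rare outcome*, let $\mathbb P(Y_v=1\mid\sigma_v)=p(1+\gamma\sigma_v)$, with $\gamma\in(0,1]$ fixed and $0<p\le1/2$. The score equals $\gamma$ with probability $p$ and $-\gamma p/(1-p)$ otherwise. Hence
$$
\|\eta\|_1=2\gamma p,\qquad \|\eta_+\|_q=\gamma p^{1/q},\qquad \|\eta_-\|_q\le2\gamma p.
$$
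Also $\delta^2\le2p$, so $\phi(\delta)\le C\delta^{2/q}\le Cp^{1/q}$.

For a *weak signal*, let $\mathbb P(Y_v=1\mid\sigma_v)=(1+\delta\sigma_v)/2$. Then $\eta=\pm\delta$ with equal probability.

The theorems give the following orders for the best enrichment. The first row refers to long-run epoch means on the event $E$, and constants in the rare outcome column may depend on $\gamma$.

| Strategies | Rare outcome, $m\lambda>1$ | Weak signal, $m\lambda^4<1$ | Weak signal, $m\lambda^4=1$ | Weak signal, $m\lambda^4>1$ |
|---|---|---|---|---|
| Covariate | $p$ | $\delta$ | $\delta$ | $\delta$ |
| Lineage | $p^{1/r}$ | $\delta$ | $\delta$ | $\delta$ |
| Unrestricted | $p^{1/r}$ | $\delta$ | $\delta\sqrt{\log(e/\delta)}$ | $\delta^{2/(r-2)}$ |

With three coupons, the two thresholds are $\lambda=1/3$ and $\lambda\approx0.76$. At $\lambda=0.8$, the unrestricted orders are about $p^{0.20}$ and $\delta^{0.68}$.

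For a rare outcome with $m\lambda>1$, covariate strategies realize only a fraction $O(p^{1-1/r})$ of the attainable gain, however long they learn. This is consistent with Theorem 2.2 of Weltz et al. (2025), which assumes a correct model and compares strategies within a chosen class.

## 4 Discussion

In the two-community tree model, the benefit of adaptive allocation is determined up to constants by two norms of the score. When homophily is strong, enlarging the policy class can change the order of that benefit. For a rare outcome, it is enough to keep expanding a positive participant's descendants for about $\log_m(1/p)$ epochs. For a weak signal with $m\lambda^4\ge1$, reaching the optimal order requires comparing families.

The results have limits. We have not optimized the constants or treated $m\lambda=1$. The strategies of Theorem 2.2 use the true parameters, are not clipped, and may run for many epochs. They also rely on synchronous epochs in which every coupon is redeemed. Theorem 2.1 needs none of these conditions on the strategy, but it does assume that coupons do not influence which contact is chosen.

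It remains open whether the fourth-power threshold persists for unequal communities, for more than two communities, or under depletion of a finite population.

## References

Athreya, K. B. and Ney, P. E. (1972). *Branching Processes*. Springer.

Choo, D., Pan, Y., Wang, T., Tambe, M., van Heerden, A. and Johnson, C. (2025). Adaptive frontier exploration on graphs with applications to network-based disease testing. arXiv:2505.21671.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10, 410–433.

Goel, S. and Salganik, M. J. (2009). Respondent-driven sampling as Markov chain Monte Carlo. *Statistics in Medicine* 28, 2202–2229.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Heckathorn, D. D. (1997). Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems* 44, 174–199.

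Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability* 32, 2630–2649.

Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics* 37, 1463–1481.

Kong, L., Jiang, H., Ma, A., et al. (2026). Reaching hidden populations: generative frontier planning for peer-referral recruitment. arXiv:2606.08360.

Lush, J. L. (1947). Family merit and individual merit as bases for selection. Part I. *American Naturalist* 81, 241–261.

McFall, A. M., Lau, B., Latkin, C., et al. (2021). Optimizing respondent-driven sampling to find undiagnosed HIV-infected people who inject drugs. *AIDS* 35, 485–494.

Pan, Y., Choo, D., Wang, H., Tambe, M., van Heerden, A. and Johnson, C. (2026). Adaptive multi-round allocation with stochastic arrivals. arXiv:2605.12111.

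Rohe, K. (2019). A critical threshold for design effects in network sampling. *Annals of Statistics* 47, 556–582.

Thompson, S. K. (1990). Adaptive cluster sampling. *Journal of the American Statistical Association* 85, 1050–1059.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics* 36, 299–303.

Weltz, J., Yoon, A., Zhang, Y., Volfovsky, A. and Laber, E. (2025). Reinforcement learning for respondent-driven sampling. arXiv:2501.01505.

---

# Supplemental Materials

## 5 Glossary

| Symbol | Meaning |
|---|---|
| $w^-$ | parent of $w$ |
| $u\wedge v$ | deepest vertex that is $\preceq$ both $u$ and $v$ |
| $\mathbb G_n$ | vertices at distance $n$ from the seed |
| $\partial S$ | children of members of $S$ that are not in $S$ |
| $v_t$ | vertex whose record is read at step $t$ |
| $\mathcal F_t$ | $\sigma$-field generated by $U$ and the first $t$ records read |
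| $Z_w(t)$ | posterior mean $\mathbb E(\sigma_w\mid\mathcal F_t)$ |
| $c_w(t)$ | posterior covariance $\operatorname{Cov}(\sigma_w,\sigma_{v_t}\mid\mathcal F_{t-1})$ |

## 6 Supporting Results

### 6.1 Martingale Inequalities

Let $(M_t)_{t\le n}$ be a martingale with $M_0=0$ and bounded differences $\Delta_t$. Write $\langle M\rangle=\sum_t\mathbb E(\Delta_t^2\mid\mathcal F_{t-1})$.

**Theorem 6.1** (von Bahr and Esseen, 1965). *For $1\le\rho\le2$,*
$$
\mathbb E|M_n|^\rho\le2\sum_t\mathbb E|\Delta_t|^\rho.
$$

**Theorem 6.2** (Rosenthal's inequality; Hall and Heyde, 1980, Theorem 2.12). *For $\rho\ge2$, there is a constant $C_\rho$, depending only on $\rho$, such that*
$$
\mathbb E|M_n|^\rho\le C_\rho\Big\{\mathbb E\langle M\rangle^{\rho/2}+\sum_t\mathbb E|\Delta_t|^\rho\Big\}.
$$

We also use a consequence of Hoeffding's inequality and the Borel–Cantelli lemma. Suppose that, conditionally on a $\sigma$-field $\mathcal G_j$, the variable $\Sigma_j$ is a sum of $n_j$ independent terms bounded by a fixed constant. Then, almost surely as $j\to\infty$,
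$$
\Sigma_j=\mathbb E(\Sigma_j\mid\mathcal G_j)+O\big(\sqrt{n_j\log j}\big).\tag{1}
$$

### 6.2 Supporting Lemmas

The first lemma rests on the standard belief propagation calculation for the Ising model on a tree.

**Lemma 6.3.** *Suppose that records are read at distinct vertices $v_1,v_2,\dots$, where $v_t$ is $\mathcal F_{t-1}$-measurable and no vertex is read after one of its descendants.*

*(a) If $w\ne o$ and no vertex $v\succeq w$ has been read by step $t$, then $Z_w(t)=\lambda Z_{w^-}(t)$.*

*(b) If $u$ lies on the path from $w$ to $v_t$, then*
$$
|c_w(t)|\le\lambda^{d(w,u)}|c_u(t)|\le\lambda^{d(w,v_t)}.
$$

*(c) We have $Z_w(0)=0$ and $Z_w(t)-Z_w(t-1)=c_w(t)\zeta_t$, where $\zeta_t$ does not depend on $w$. For every $\rho\ge1$,*
$$
\mathbb E(|\zeta_t|^\rho\mid\mathcal F_{t-1})\le(1-\lambda)^{1-\rho}\|\eta\|_\rho^\rho.
$$

*Proof.* Given the labels and $\mathcal F_{t-1}$, the next record has law $(1+\sigma_{v_t}\eta)\,d\nu$. Take any finite connected set containing the vertices read so far. By Bayes' rule and induction, the posterior of its labels is proportional to
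$$
\prod_{\text{edges }\{u,w\}}(1+\lambda\sigma_u\sigma_w)\prod_{i\le t}(1+\sigma_{v_i}\eta_{v_i}).\tag{2}
$$

Fix an edge $\{w,w'\}$, and sum out the labels on the $w$ side other than $\sigma_w$. The factors on that side leave a nonnegative, nonzero function of $\sigma_w$. It is proportional to $1+h\sigma_w$ for some $h\in[-1,1]$. Given all labels on the $w'$ side, the posterior mean of $\sigma_w$ is therefore
$$
\frac{\lambda\sigma_{w'}+h}{1+\lambda h\sigma_{w'}}.
$$
If nothing has been read on the $w$ side, then $h=0$, which proves (a).

In general, this expression is an affine function of $\sigma_{w'}\in\{-1,1\}$ with slope
$$
\frac{\lambda(1-h^2)}{1-\lambda^2h^2}\in[0,\lambda].
$$
For $v$ on the $w'$ side, the posterior covariance of $\sigma_w$ and $\sigma_v$ equals this slope times that of $\sigma_{w'}$ and $\sigma_v$. Iterating along the path, and using that variances are at most one, proves (b).

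For (c), put $z=Z_{v_t}(t-1)$. Then $|z|\le\lambda$, by (a) if $v_t\ne o$ and because $z=0$ otherwise. By (2),
$$
Z_w(t)=\frac{Z_w(t-1)+\eta_{v_t}\mathbb E(\sigma_w\sigma_{v_t}\mid\mathcal F_{t-1})}{1+z\eta_{v_t}}.
$$
This gives the stated increment with $\zeta_t=\eta_{v_t}/(1+z\eta_{v_t})$. Given $\mathcal F_{t-1}$, the record has law $(1+z\eta)\,d\nu$. The conditional moment is thus $\int|\eta|^\rho(1+z\eta)^{1-\rho}d\nu$, and $1+z\eta\ge1-\lambda$. ∎

The lemma applies to every strategy. After a strategy stops, we keep $\mathcal F_t$ fixed and set $c_w(t)=\zeta_t=0$.

**Lemma 6.4.** *The following deterministic bounds hold.*

*(a) If no member of $W\subset\mathbb T$ is an ancestor of another, then $\sum_{w\in W}m^{-d(w,v)}\le2$ for every $v$.*

*(b) If $r>2$, then for every finite $\mathcal U\subset\mathbb T$ and every $n$,*
$$
\sum_{w\in\mathbb G_n}\Big(\sum_{u\in\mathcal U,\ u\preceq w}\lambda^{2d(u,w)}\Big)^{r/2}\le C|\mathcal U|.
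$$

*(c) Let $r>2$, let $S$ be a finite subtree containing $o$, and put $Q_u=\sum_{v\in S,\,v\succeq u}\lambda^{2d(u,v)}$. For every $x>0$,*
$$
\#\{u:Q_u>x\}\le C|S|\min\{1,x^{-r/(r-2)}\}.
$$

*Proof.* (a) A uniformly random descending path from $u$ meets $W$ at most once. This gives Kraft's inequality,
$$
\sum_{w\in W,\ w\succeq u}m^{-d(u,w)}\le1.\tag{3}
$$
Group the sum in (a) by $u=w\wedge v$. It is then at most $\sum_{k\ge0}m^{-k}\le2$.

(b) The inner sum is at most $(1-\lambda^2)^{-1}$ times its largest term. Since $\lambda^r=1/m$, its power $r/2$ is at most $C\sum_{u\in\mathcal U,\,u\preceq w}m^{-d(u,w)}$. Sum over $w$ and apply (3).

(c) The count is at most $|S|$, because $Q_u=0$ outside $S$. Put $\mu=m\lambda^2=\lambda^{2-r}>1$. We may then assume that $x\ge2/(\mu-1)$. Let $k\ge0$ be the largest integer with $\mu^k/(\mu-1)\le x/2$.

Vertices at distance less than $k$ from $u$ contribute at most $x/2$ to $Q_u$. The remaining contributions, summed over all $u$, total at most $|S|\lambda^{2k}/(1-\lambda^2)$. The count is therefore at most $C|S|\lambda^{2k}/x$. Finally, $\lambda^{2k}=\mu^{-2k/(r-2)}\le Cx^{-2/(r-2)}$. ∎

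**Lemma 6.5.** *For a covariate strategy, let $f_j(D)$ be the mean number of coupons given to record $D$ in epoch $j$, and put $\beta_j=\int f_j\eta\,d\nu$. Then $|\beta_j|\le m\|\eta\|_1/2$. Almost surely on the event $E$ of Theorem 3.1,*
$$
\bar\sigma_{j+1}=\lambda\bar\sigma_j+\lambda\beta_j\frac{\kappa_j}{\kappa_{j+1}}(1-\bar\sigma_j^2)+o(1).
$$

*Proof.* The bound on $\beta_j$ follows from $0\le f_j\le m$ and $\|\eta_+\|_1=\|\eta_-\|_1=\|\eta\|_1/2$.

Condition on the earlier epochs, the rule for epoch $j$, and the labels of epoch $j$. A member $i$ then receives $\alpha_j+\beta_j\sigma_i$ coupons on average, where $\alpha_j=\int f_j\,d\nu$. The quantity
$$
\kappa_{j+1}(\bar\sigma_{j+1}-\lambda\bar\sigma_j)=\sum_{i\text{ in epoch }j}\ \sum_{w\text{ recruited by }i}(\sigma_w-\lambda\bar\sigma_j)
$$
is a sum of $\kappa_j$ conditionally independent terms, each bounded by $2m$. Its conditional mean is
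$$
\lambda\sum_i(\alpha_j+\beta_j\sigma_i)(\sigma_i-\bar\sigma_j)=\lambda\beta_j\kappa_j(1-\bar\sigma_j^2).
$$
Apply (1) and divide by $\kappa_{j+1}$. ∎

## 7 Proof of Theorem 2.1

Fix a strategy with $|S|\le n$. Write $N=\mathbb E|S|$ and $Z_w=Z_w(n)$.

### 7.1 Reduction to the Unrecruited Boundary

The event $\{v_t=u\}$ belongs to $\mathcal F_{t-1}$. On it, each child $w$ of $u$ satisfies $Z_w(t-1)=\lambda Z_u(t-1)$. Summing over $t$ and $u$, the children of participants have expected total label $m\lambda\,\mathbb E\sum_{v\in S}\sigma_v$.

These children form the set $(S\setminus\{o\})\cup\partial S$, and $\mathbb E\sigma_o=0$. Hence
$$
(m\lambda-1)Ng(\pi)=\mathbb E\sum_{w\in\partial S}\sigma_w=\mathbb E\sum_{w\in\partial S}Z_w.\tag{4}
$$
We have $|\partial S|\le m|S|$ and $m\lambda\neq1$. By Hölder's inequality, it suffices to prove
$$
\mathbb E\sum_{w\in\partial S}|Z_w|^q\le CN\{\|\eta\|_q+\phi(\delta)\}^q.\tag{5}
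$$

Suppose first that $r<1$, so that $\lambda<1/m$. Lemmas 6.3 and 6.4(a) give
$$
\sum_{w\in\partial S}|Z_w|\le\sum_{t\le|S|}|\zeta_t|\sum_{w\in\partial S}\lambda^{d(w,v_t)}\le2\sum_{t\le|S|}|\zeta_t|.
$$
The event $\{t\le|S|\}$ belongs to $\mathcal F_{t-1}$, so taking expectations proves (5).

From now on, let $r>1$. Each $w\in\mathbb G_n$ has exactly one $u\in\partial S$ with $u\preceq w$, and Lemma 6.3(a) gives $Z_w=\lambda^{d(u,w)}Z_u$. Since $m\lambda^r=1$,
$$
\sum_{u\in\partial S}|Z_u|^r=\sum_{w\in\mathbb G_n}|Z_w|^r.\tag{6}
$$
The index set on the right is not random, so we can apply martingale inequalities to each term.

### 7.2 Individual Increments

By Lemmas 6.3(b) and 6.4(a), $\sum_{w\in\mathbb G_n}|c_w(t)|^r\le2$. Lemma 6.3(c) then gives
$$
\sum_{w\in\mathbb G_n}\sum_t\mathbb E|Z_w(t)-Z_w(t-1)|^r\le CN\|\eta\|_r^r.\tag{7}
$$
For $1<r\le2$, Theorem 6.1 together with (6) and (7) proves (5).

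### 7.3 Accumulated Information

Let $r>2$. Put $\omega_t=\mathbb E(\zeta_t^2\mid\mathcal F_{t-1})\le C\delta^2$, and define
$$
B_u=\sum_{t\le|S|}\mathbb I(v_t\succeq u)\,c_u(t)^2\omega_t,\qquad H(y)=\mathbb E\,\#\{u:B_u>y\}\quad(y>0).
$$
Thus $B_u$ is the part of $\langle Z_u\rangle$ that comes from $u$ and its descendants. Group the steps by $u=w\wedge v_t$ and apply Lemma 6.3(b) to obtain
$$
\langle Z_w\rangle\le\sum_{u\preceq w}\lambda^{2d(u,w)}B_u=\int_0^\infty\sum_{u\preceq w,\ B_u>y}\lambda^{2d(u,w)}\,dy.
$$
Apply Minkowski's integral inequality in $L^{r/2}$ of the product of $\mathbb P$ and counting measure on $\mathbb G_n$. With Lemma 6.4(b), this yields
$$
\Big(\sum_{w\in\mathbb G_n}\mathbb E\langle Z_w\rangle^{r/2}\Big)^{2/r}\le C\int_0^\infty H(y)^{2/r}dy.\tag{8}
$$

We bound $H$ in two ways. First, $B_u\le C\delta^2Q_u$ by Lemma 6.3(b), so Lemma 6.4(c) gives
$$
H(y)\le CN\min\{1,(\delta^2/y)^{r/(r-2)}\}.\tag{9}
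$$

Second, information about a single label saturates. Let $B_u(t)$ be the partial sum up to step $t$, and let $\tau$ be the first step at which it exceeds $y$. Each increment is at most a conditional variance of a variable in $[-1,1]$. On $\{\tau\le n\}$ we therefore have $B_u(\tau)\le y+1$, and also
$$
\mathbb E\{B_u-B_u(\tau)\mid\mathcal F_\tau\}\le\mathbb E(Z_u^2\mid\mathcal F_\tau)-Z_u(\tau)^2\le1.
$$
Markov's inequality gives $\mathbb P(B_u>y+3)\le\mathbb P(B_u>y)/2$. Summing over $u$,
$$
H(y+3)\le H(y)/2.\tag{10}
$$

By (10), the integral in (8) is at most $C$ times the integral over $(0,3]$. By (9), it is then at most
$$
CN^{2/r}\int_0^3\min\{1,(\delta^2/y)^{2/(r-2)}\}\,dy\le CN^{2/r}\times\begin{cases}\delta^2,&2<r<4,\\ \delta^2\log(e/\delta),&r=4,\\ \delta^{4/(r-2)},&r>4.\end{cases}
$$
Consequently,
$$
\sum_{w\in\mathbb G_n}\mathbb E\langle Z_w\rangle^{r/2}\le CN\{\delta+\phi(\delta)\}^r.
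$$
Since $\delta\le\|\eta\|_r$, Theorem 6.2 together with (6) and (7) proves (5). ∎

## 8 Proof of Theorem 2.2

### 8.1 Averaging Along the Spine

Take either strategy of Section 2.2, and let $\mathcal T_j$ be the side tree of $o_j$. Its depth is bounded by a constant that may depend on $P_\pm$. For expansion, this holds because $|\eta|\le1$ and $a>0$.

The spine labels form a stationary mixing Markov chain. The pair $(|\mathcal T_j|,\sum_{v\in\mathcal T_j}\sigma_v)$ is a fixed function of $\sigma_{o_j}$ and of independent, identically distributed noise. The ergodic theorem therefore applies to these pairs and to the spine labels.

Epoch sizes are bounded, and the first $J$ epochs differ from $\bigcup_{j<J}(\{o_j\}\cup\mathcal T_j)$ by a bounded number of participants. The mean label of the first $n$ participants thus converges almost surely to
$$
\ell=\frac{\mathbb E\sum_{v\in\mathcal T_0}\sigma_v}{1+\mathbb E|\mathcal T_0|}.\tag{11}
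$$
The enrichment has the same limit, whether the study is stopped after $n$ participants or after $J$ epochs.

We show that expansion has $\ell\ge c\|\eta_+\|_q$ and that family selection has $\ell\ge c\phi(\delta)$. Taking the better of the two proves part (a).

### 8.2 Expansion

If $r<1$, the numerator of (11) is $\lambda\|\eta_+\|_1$ and the denominator is at most $2$.

Let $r>1$, and condition on the record of the spine member, with score $x\ge a$. The choice of $k$ gives $m^{k-1}\le(x/a)^r<m^k$. The side tree therefore has at most $2(x/a)^r$ members. Its expected total label is
$$
x\sum_{j=1}^km^{j-1}\lambda^j\ge m^{k-1}\lambda a\ge\frac{\lambda a}{m}(x/a)^r.
$$
Put $F=\int(\eta/a)^r\,\mathbb I(\eta\ge a)\,d\nu$. Since $a=\|\eta_+\|_r/2$, we have $F\ge2^r-1\ge1$. Hence
$$
\ell\ge\frac{\lambda a}{m}\,\frac{F}{1+2F}\ge\frac{\lambda}{6m}\|\eta_+\|_r.
$$

### 8.3 Family Selection

The side tree has at most $4m^k$ members. All but its last level are recruited regardless of the data, so their labels have mean zero. The potential last-level recruit below $w\in\mathcal L$ contributes
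$$
\lambda^2\,\mathbb E\{\sigma_w\mathbb I(I_w>0)\}=\frac{\lambda^2}{2}\mathbb E|I_w|,
$$
because $\mathbb EI_w=0$. By symmetry, this does not depend on $w$. Thus $\ell\ge\lambda^2\mathbb E|I_w|/10$, and it remains to prove that $\mathbb E|I_w|\ge c\phi(\delta)$.

Write $\mu=m\lambda^2$. The choice of $k$ gives $1\le\delta^2\mu^k\le\mu$. For $1\le j\le k$, there are $(m-1)m^{j-1}$ leaves at distance $2j$ from $w$. Define
$$
s^2=\delta^2\sum_{v\in\mathcal C_w}\lambda^{2d(v,w)}=\Big(1-\frac1m\Big)\delta^2\sum_{k/2\le j\le k}(m\lambda^4)^j.
$$
The term $j=k$ gives
$$
s^2\ge\tfrac12\lambda^{2k}=\tfrac12\mu^{-2k/(r-2)}\ge c\,\delta^{4/(r-2)}.\tag{12}
$$
When $r=4$, we also have $s^2\ge\delta^2k/4\ge c\,\delta^2\log(e/\delta)$. In both cases, $s\ge c\phi(\delta)$.

**Second moment.** Let $L=\sum_{v\in\mathcal C_w}\lambda^{d(v,w)}\eta_v$. Since $\mathbb E(\eta_v\mid\sigma)=\delta^2\sigma_v$ and $\mathbb E(\sigma_v\sigma_w)=\lambda^{d(v,w)}$,
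$$
\mathbb E(I_wL)=\mathbb E(\sigma_wL)=s^2.
$$
The covariance matrix of $(\eta_v)_{v\in\mathcal L}$ has diagonal entries $\delta^2$ and off-diagonal entries $\delta^4\lambda^{d(v,v')}$. Its row sums, and hence its largest eigenvalue, are at most
$$
\delta^2+\delta^4\sum_{j=1}^k\mu^j\le C\delta^2.
$$
It follows that $\mathbb EL^2\le Cs^2$. The Cauchy–Schwarz inequality gives $\|I_w\|_2\ge cs$.

**Fourth moment.** Read the records of $\mathcal C_w$, and no others, in a fixed order. These vertices have equal depth, so Lemma 6.3 applies. The posterior mean of $\sigma_w$ is a martingale that ends at $I_w$, and its predictable variation is at most $Cs^2$. By Theorem 6.2,
$$
\mathbb EI_w^4\le C\Big\{s^4+\|\eta\|_4^4\sum_{v\in\mathcal C_w}\lambda^{4d(v,w)}\Big\}\le C(s^4+\lambda^{2k}s^2)\le Cs^4.
$$
Here we used $\|\eta\|_4^4\le\delta^2$, the bound $d(v,w)\ge k$, and (12).

Hölder's inequality now gives
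$$
\|I_w\|_1\ge\frac{\|I_w\|_2^3}{\|I_w\|_4^2}\ge cs\ge c\phi(\delta).
$$
This completes part (a).

### 8.4 Geometric Growth

For part (b), let the spine branch. Independently with probability $\epsilon$, a spine member receives two coupons, both recruits join the spine, and no side tree is started. Otherwise the member is treated as before.

The numbers $\kappa'_j$ of spine members form a Galton–Watson process with offspring in $\{1,2\}$ and mean $b=1+\epsilon$. It has finite variance and cannot die out, so $\kappa'_j/b^j$ has a finite positive limit almost surely (Athreya and Ney, 1972, Chapter I). The spine is itself the sample of a covariate strategy with $\beta_j=0$. By Lemma 6.5, its mean label in epoch $j$ tends to zero.

Let $N_i$ and $G_i$ be the expected size and expected total label of the part of the original side tree $\mathcal T_0$ at distance $i$ from $o_0$. Only finitely many of these are nonzero. Condition on the spine and its labels through epoch $j$. The side trees started in that epoch are then independent and bounded, and each has a law that depends only on one spine label.

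By (1) and the vanishing mean label of the spine, these side trees contribute $(1-\epsilon)\kappa'_j\{N_i+o(1)\}$ participants to epoch $j+i$. Their total label is $(1-\epsilon)\kappa'_j\{G_i+o(1)\}$. Hence, almost surely, $\kappa_j/b^j$ has a finite positive limit and
$$
\bar\sigma_j\to\frac{(1-\epsilon)\sum_ib^{-i}G_i}{1+(1-\epsilon)\sum_ib^{-i}N_i}.
$$
This ratio tends to (11) as $\epsilon\to0$, so it is at least $\ell/2$ for small $\epsilon$. ∎

## 9 Proof of Theorem 3.1

On $E$, Lemma 6.5 gives
$$
|\bar\sigma_{j+1}|\le\lambda|\bar\sigma_j|+\frac{m\lambda}{2}\|\eta\|_1+o(1).
$$
Taking upper limits proves the first claim.

For the stated rule, $\beta_j=\beta=\|\eta\|_1/2$ and $1\le\kappa_{j+1}/\kappa_j\le2$. Moreover, $\kappa_j\ge\#\{i<j:\eta_{o_i}>0\}$, which grows linearly by the ergodic theorem. Thus $E$ holds almost surely, and
$$
\bar\sigma_{j+1}\ge\lambda\bar\sigma_j+\frac{\lambda\beta}{2}(1-\bar\sigma_j^2)+o(1).
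$$
Dropping the middle term shows that $\liminf_j\bar\sigma_j\ge0$. Since $x\ge\beta x^2/2$ on $[0,1]$, the same inequality then gives $\liminf_j\bar\sigma_j\ge\lambda\beta/2$. ∎

## 10 Proof of Theorem 3.2

Expansion, stopped after $J$ epochs, is a lineage strategy. Sections 8.1 and 8.2 therefore give the lower bound. For $r<4$, the upper bound is Theorem 2.1.

Let $r\ge4$, and fix a lineage strategy with $|S|\le n$. Let $z_u$ be the conditional mean of $\sigma_u$ given the records of the strict ancestors of $u$. The event $\{u\in\partial S\}$ is determined by these records and $U$. The first equality in (4) therefore gives
$$
(m\lambda-1)\,\mathbb E|S|\;g(\pi)=\mathbb E\sum_{u\in\partial S}z_u.\tag{13}
$$

For $w\in\mathbb G_n$, read the records of the ancestors of $w$, starting at the seed, for as long as they belong to $S$. The lineage property makes this a strategy, so Lemma 6.3 applies to it. Let $\widetilde Z_w$ be its final posterior mean of $\sigma_w$.

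If $u\in\partial S$ and $u\preceq w$, this strategy reads exactly the strict ancestors of $u$. By (2) and Lemma 6.3(a), $\widetilde Z_w=\lambda^{d(u,w)}z_u$. As in (6),
$$
\sum_{u\in\partial S}|z_u|^r=\sum_{w\in\mathbb G_n}|\widetilde Z_w|^r.
$$
Lemma 6.3 and Theorem 6.2 give
$$
\mathbb E|\widetilde Z_w|^r\le C\delta^r\,\mathbb E\Big(\sum_{v\in S,\ v\preceq w}\lambda^{2d(v,w)}\Big)^{r/2}+C\|\eta\|_r^r\,\mathbb E\sum_{v\in S,\ v\preceq w}m^{-d(v,w)}.
$$
Sum over $w\in\mathbb G_n$, using Lemma 6.4(b) with $\mathcal U=S$ for the first term and (3) for the second. Since $\delta\le\|\eta\|_r$,
$$
\mathbb E\sum_{u\in\partial S}|z_u|^r\le C\,\mathbb E|S|\,\|\eta\|_r^r.
$$
Hölder's inequality in (13) gives $|g(\pi)|\le C\|\eta\|_r$. ∎
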